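\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Relaxation and existence for G-SDEs]{On Relaxation and Existence of Optimal Controls for Equations Driven by G-Brownian Motion}
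\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a controlled $G$-SDE with bounded continuous data, Lipschitz dynamics, an uncontrolled diffusion coefficient and a compact action set. Redjil and Choutri stated that strict and relaxed controls, adapted to the universal filtration, give the same value, and that an optimal relaxed control exists. We give a short proof of the first assertion. We disprove the second for every $G\not\equiv0$ in state dimension at least three, and we recover existence in the closure in law of the relaxed controls.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A controller who does not trust any single model of the noise can judge each policy by its worst expected cost over a family of models. When the volatility is in doubt, these models may be mutually singular. An approximation that works in each model separately then need not work for the worst case.

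The calculus for this situation is Peng's theory of $G$-Brownian motion \cite{Pen07}, together with the quasi-sure analysis of Denis and Martini \cite{DM06}. Denis \emph{et al.} \cite{DHP11} connect the two: the $G$-expectation $\hE$ is the upper expectation of a weakly compact family $\cP$ of martingale laws.

In this framework, Redjil and Choutri \cite{RC18} minimize
\[
J(u)=\sup_{\bP\in\cP}\E^{\bP}\Big[\int_0^T f(t,x^u(t),u(t))\,dt+h(x^u(T))\Big],
\]
where $x^u$ solves a $G$-SDE whose $dt$ and $d\langle B\rangle$ coefficients are controlled. They embed the set $\U$ of strict controls in a set $\cR$ of measure-valued, or relaxed, controls. Both kinds live on the canonical space and are adapted to its universal filtration. The data are bounded and continuous, and the dynamics are Lipschitz in the state. The action set is compact, as required by the chattering lemma on which their proof rests. Their main result \cite[Theorem 4.2]{RC18} asserts that
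\begin{equation}\label{inf}
\inf_{u\in\U}J(u)=\inf_{\mu\in\cR}J(\mu)
\end{equation}
and that
\begin{equation}\label{min}
\text{the infimum over $\cR$ is attained.}
\end{equation}
Extensions to equations with jumps, neutral terms and delay are considered in \cite{BRK21,EBRK22,KE23}.

The theorem cannot be proved in full, because \eqref{min} is false. Theorem \ref{main} below proves \eqref{inf} under the assumptions just listed, and gives a counterexample to \eqref{min} for every $G\not\equiv0$ when the state has dimension at least three. It also shows that the value is attained in a weaker sense, in the closure in law of $\cR$. We do not decide \eqref{min} in state dimensions one and two.

The argument for \eqref{inf} in \cite{RC18} combines the classical chattering lemma, a stability theorem under each $\bP$, and two compactness arguments in $\cP$. Ours uses none of these. We keep track of the accumulated difference between the strict and the relaxed drifts and costs, and always choose an action that, up to a small tolerance, does not push this difference outward. The difference then stays small on \emph{every} path, and one application of Gronwall's lemma handles all of $\cP$. The selection rule comes from Blackwell's approachability theorem \cite{Bla56} and the extremal shift of Krasovskii and Subbotin \cite{KS88}.

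The counterexample uses the mechanism of Tsirelson's equation \cite{Tsi75}, in the circular form of \'Emery and Schachermayer \cite{ES99}. Its closest relative is the planar martingale of Cox and Robinson \cite{CR22}, which leaves the origin with a deterministic radius and an angle that the noise does not determine. Wang and Zhang \cite[Example 5.5]{WZ17} give a problem with controlled diffusion coefficient and no strong optimal control. In our example only the drift is controlled, and relaxed controls are allowed. The weak existence result applies the compactification method of El Karoui \emph{et al.} \cite{EKNJ87} to sets of laws, in the spirit of \cite{Pen10,LL15}.

Section 2 fixes the framework. Section 3 contains the pathwise chattering lemma, and Section 4 the theorem and its proof.

\section{Preliminaries}

\subsection{G-expectation and its dual representation}
Fix $T>0$. Let $\Omega$ be the space of continuous paths $\R_+\to\R^d$ starting at $0$, with canonical process $B$ and raw filtration $(\F_t)$. Let $\Gamma\subset\R^{d\times d}$ be nonempty and compact, and put
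\[
G(A)=\tfrac12\max_{\theta\in\Gamma}\tr(\theta\theta^*A),\qquad
\kappa=\max_{\theta\in\Gamma}\tr(\theta\theta^*).
\]
Let $\cP$ be the weak closure of the laws of $\int_0^\cdot\theta_s\,dW_s$, where $W$ is a standard Brownian motion in $\R^d$ and $\theta$ is progressively measurable with values in $\Gamma$. By \cite{DHP11}, $\cP$ is weakly compact, and
\[
\hE[\xi]=\sup_{\bP\in\cP}\E^\bP[\xi]
\]
is the $G$-expectation on $\mathbb L^1_G(\Omega)$. We use this formula whenever its right side makes sense, in agreement with the definition of the cost in \cite[(1.2), (4.8)]{RC18}.

Under each $\bP\in\cP$, the process $B$ is a martingale and $|B_t|^2-\kappa t$ is a supermartingale. Indeed, this holds for the generating laws, and it passes to weak limits because fourth moments are uniformly bounded. Hence $\tr\langle B\rangle_t-\kappa t$ is nonincreasing, and $\langle B\rangle$ has a density with values in the compact set
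\[
S=\{c\in\R^{d\times d}:\ c=c^*\ge0,\ \tr c\le\kappa\}.
\]

A set is \emph{polar} if it is $\bP$-negligible for every $\bP\in\cP$. Let $\mathcal N_\cP$ be the class of polar sets and $\F_t^\bP$ the $\bP$-completion of $\F_{t+}$. The \emph{universal filtration} is
\[
\widehat\F_t^{\cP}=\bigcap_{\bP\in\cP}\big(\F^\bP_t\vee\mathcal N_\cP\big).
\]
From now on, ``adapted'' and ``progressive'' on $\Omega$ refer to this filtration. It contains $(\F_t)$ and the polar sets, and for each $\bP\in\cP$ it is contained in the usual $\bP$-augmentation of $(\F_t)$.

\subsection{G-stochastic integrals}\label{integrals}
We recall Karandikar's construction \cite{Kar95}. Let $H$ be continuous and adapted. Let $H^k$ be the step process that is reset to the current value of $H$ whenever $H$ has moved by $2^{-k}$. The integral $\int H^k\,dB$ is a pathwise finite sum, and under each $\bP\in\cP$ Doob's inequality gives
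\[
\E^\bP\Big[\sup_{t\le T}\Big|\int_0^t(H^k-H)\,dB\Big|^2\Big]\le4\kappa T\,4^{-k}.
\]
So these sums converge uniformly outside a polar set. Their limit, set to $0$ on that set, is a single continuous adapted process which is the It\^o integral $\int H\,dB$ under every $\bP\in\cP$.

By integration by parts, $\langle B\rangle$ has such a version too. Following \cite{STZ11}, put
\[
c_t=\lim_{k\to\infty}k\big(\langle B\rangle_t-\langle B\rangle_{(t-1/k)^+}\big)
\]
if the limit exists and lies in $S$, and $c_t=0$ otherwise. Then $c$ is progressive and $S$-valued. By Lebesgue's differentiation theorem,
\begin{equation}\label{density}
d\langle B\rangle_t=c_t\,dt\qquad\bP\text{-a.s., for every }\bP\in\cP.
\end{equation}

\section{Relaxed controls and pathwise chattering}

Throughout, the action set $U$ is a nonempty compact metric space.

\begin{definition}[{\bf Strict and relaxed controls}]
A \emph{strict control} is a progressive $U$-valued process on $[0,T]$. A \emph{relaxed control} is a process $(\mu_t)_{t\le T}$ of probability measures on $U$ such that $\mu_t(A)$ is progressive for every Borel set $A\subset U$. The two classes are denoted by $\U$ and $\cR$. Identifying $u$ with $(\delta_{u(t)})_t$, we have $\U\subset\cR$.
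\end{definition}

\begin{lemma}[{\bf Pathwise chattering}]\label{chat}
Let $\mu\in\cR$. Let $g_t(\omega,a)\in\R^m$ be progressive for each $a\in U$, continuous in $a$, and bounded in norm by a constant $K$. Suppose that $\int_Ug_t(a)\,\mu_t(da)=0$ for all $(t,\omega)$. Then for every $\ep>0$ there is $u\in\U$ such that
\[
\Big|\int_0^tg_s(u(s))\,ds\Big|\le\ep\qquad\text{for all }(t,\omega)\in[0,T]\times\Omega.
\]
\end{lemma}

\begin{proof}
Fix a dense sequence $(a_j)$ in $U$, a step $\tau=T/N$, and the times $t_k=k\tau$. Write $e_t=\int_0^tg_s(u(s))\,ds$. Suppose that $u$ has been defined on $[0,t_k)$, so that $e_{t_k}$ is known at time $t_k$. For $t\in[t_k,t_{k+1})$, let $u(t)$ be the first $a_j$ such that
\[
e_{t_k}\cdot g_t(a_j)<\tau .
\]
There is one, because $a\mapsto e_{t_k}\cdot g_t(a)$ is continuous and has $\mu_t$-mean zero. Each of these countably many inequalities defines a progressive subset of $[t_k,t_{k+1})\times\Omega$. So, with $u(T)=a_1$, we obtain $u\in\U$. For $t\in[t_k,t_{k+1}]$,
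\[
|e_t|^2=|e_{t_k}|^2+2\int_{t_k}^te_{t_k}\cdot g_s(u(s))\,ds+|e_t-e_{t_k}|^2
\le|e_{t_k}|^2+(2+K^2)\tau^2 .
\]
Thus $|e_t|^2\le(2+K^2)T^2/N$ on $[0,T]$, and we take $N$ large.
\end{proof}

\section{The G-relaxed control problem}

The state takes values in $\R^n$; the setting of \cite{RC18} is $n=d$. For $\mu\in\cR$, it starts at a given point $x$ and solves
\begin{equation}\label{sde}
\begin{split}
dx^\mu(t)={}&\sigma(t,x^\mu(t))\,dB_t+\int_Ub(t,x^\mu(t),a)\,\mu_t(da)\,dt\\
&+\int_U\gamma(t,x^\mu(t),a)\,\mu_t(da)\,d\langle B\rangle_t .
\end{split}
\end{equation}
Here $\sigma$ takes values in $\R^{n\times d}$, $b$ in $\R^n$, and $\gamma$ in the linear maps $\R^{d\times d}\to\R^n$. The cost is
\[
J(\mu)=\hE[\chi^\mu],\qquad
\chi^\mu=\int_0^T\!\!\int_Uf(t,x^\mu(t),a)\,\mu_t(da)\,dt+h(x^\mu(T)).
\]

\medskip
\noindent{\bf Assumptions} (those of \cite{RC18}).
\begin{itemize}
\item[(H1)] Each of $b,\gamma,\sigma$ is bounded, continuous, and Lipschitz in the state with a constant independent of time and action.
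\item[(H2)] The real-valued costs $f$ and $h$ are bounded and continuous.
\end{itemize}

\medskip
For $c\in S$ put
\[
\beta(t,y,a,c)=b(t,y,a)+\gamma(t,y,a)\,c .
\]
This function is bounded, continuous and uniformly Lipschitz in $y$. By \eqref{density}, the last two terms of \eqref{sde} add up to $\int_U\beta(t,x^\mu(t),a,c_t)\,\mu_t(da)\,dt$. Under each $\bP\in\cP$ we therefore have an It\^o equation with bounded Lipschitz coefficients, and its Picard iterates converge uniformly, almost surely, to its unique solution. By Section \ref{integrals}, the iterates can be chosen independently of $\bP$. So one continuous adapted process $x^\mu$ solves \eqref{sde} under every $\bP\in\cP$. Since the coefficients are bounded, $\hE[\sup_{t\le T}|x^\mu(t)|^2]<\infty$.

\begin{theorem}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] If $U$ is compact and {\rm(H1)}, {\rm(H2)} hold, then
\[
\inf_{u\in\U}J(u)=\inf_{\mu\in\cR}J(\mu).
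\]
\item[(ii)] For every $G\not\equiv0$ and every $n\ge3$, there are data satisfying the assumptions of {\rm(i)} for which no $\mu\in\cR$ attains this infimum.
\item[(iii)] Under the assumptions of {\rm(i)}, $J$ attains its minimum on the closure in law $\overline\cR$ of Definition \ref{closure}, and this minimum equals $\inf_{u\in\U}J(u)$.
\end{itemize}
\end{theorem}

We prove one proposition for each part. The first approximates a relaxed control in all models at once.

\begin{proposition}\label{approx}
Assume {\rm(H1)} and {\rm(H2)}, and let $\mu\in\cR$. There are a constant $C$ and strict controls $u^\ep$, $\ep>0$, such that
\[
\hE\Big[\sup_{t\le T}|x^{u^\ep}(t)-x^\mu(t)|^2\Big]\le C\ep^2
\qquad\text{and}\qquad
\lim_{\ep\to0}\hE\big[|\chi^{u^\ep}-\chi^\mu|\big]=0 .
\]
\end{proposition}

\begin{proof}
Let $u=u^\ep$ be given by Lemma \ref{chat} for $g_t=F_t-\int_UF_t\,d\mu_t$, where
\[
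F_t(a)=\big(\beta(t,x^\mu(t),a,c_t),\ f(t,x^\mu(t),a)\big)\in\R^{n+1}.
\]
Write $\int_0^tg_s(u(s))\,ds=(e'_t,e''_t)\in\R^n\times\R$, so that $|e'_t|,|e''_t|\le\ep$. The difference $D=x^u-x^\mu$ satisfies
\[
\begin{split}
D_t=e'_t&+\int_0^t\big[\sigma(s,x^u(s))-\sigma(s,x^\mu(s))\big]\,dB_s\\
&+\int_0^t\big[\beta(s,x^u(s),u(s),c_s)-\beta(s,x^\mu(s),u(s),c_s)\big]\,ds .
\end{split}
\]
Let $L$ be a Lipschitz constant for $\sigma$ and $\beta$ in the state. For $\bP\in\cP$, the function $m(t)=\E^\bP[\sup_{s\le t}|D_s|^2]$ is finite, and the Doob and Cauchy--Schwarz inequalities give
\[
m(t)\le3\ep^2+3L^2(4\kappa+T)\int_0^tm(s)\,ds .
\]
By Gronwall's lemma, $m(T)\le C\ep^2$ with $C$ independent of $\bP$. This is the first claim.

For every $\eta>0$ there is $C_\eta$ such that, for all $t,a,y,y'$,
\begin{equation}\label{modulus}
|f(t,y',a)-f(t,y,a)|+|h(y')-h(y)|\le\eta(1+|y|^2)+C_\eta|y'-y|^2 .
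\end{equation}
Indeed, let $M$ bound the left side. Only the ball $\eta|y|^2\le M$ matters. For $y$ in this ball, uniform continuity on compact sets gives $r>0$ such that the left side is at most $\eta$ when $|y'-y|\le r$. Then $C_\eta=M/r^2$ will do. Now
\[
\begin{split}
\chi^u-\chi^\mu=e''_T&+\int_0^T\big[f(t,x^u(t),u(t))-f(t,x^\mu(t),u(t))\big]\,dt\\
&+h(x^u(T))-h(x^\mu(T)),
\end{split}
\]
so \eqref{modulus} yields
\[
\hE\big[|\chi^u-\chi^\mu|\big]\le\ep+(T+1)\Big(\eta+\eta\,\hE\big[\sup_{t\le T}|x^\mu(t)|^2\big]+C_\eta C\ep^2\Big).
\]
Let $\ep\to0$ and then $\eta\to0$.
\end{proof}

\begin{remark}
The control $u^\ep$ reacts to the density $c_t$, as the definition of $\U$ permits. We do not claim that it lies in Peng's space $M^2_G(0,T)$. An arbitrary chattering sequence would not work, contrary to \cite[Proposition 4.4]{RC18}. Take $n=d=1$, $\Gamma=[1,\sqrt3]$, $U=\{-1,1\}$, $x=0$, $\sigma=0$, $b=-2a$ and $\gamma=a$. The controls $u^k(t)=(-1)^{\lfloor kt\rfloor}$ converge stably to the uniform relaxed control $\mu$, and $x^\mu=0$. But $\cP$ contains the law of $\int_0^\cdot\sqrt{2+u^k(s)}\,dW_s$, under which $x^{u^k}(T)=T$.
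\end{remark}

We turn to the counterexample. If $G\not\equiv0$, choose $\theta\in\Gamma\setminus\{0\}$ and $\ell\in\R^d$ with $|\theta^*\ell|=1$. Let $U$ be the unit circle in $\mathbb C$, and let $\psi(y)=\max(-1,\min(y,1))$. The state is $(y,z)\in\R\times\mathbb C=\R^3$ and starts at the origin. Under the action $a$, its dynamics and costs are
\begin{equation}\label{example}
\begin{gathered}
dy_t=\ell\cdot dB_t,\qquad dz_t=a\,\big(2t+i\psi(y_t)\big)\,dt,\\
f(t,y,z,a)=\min\big(1,|z-t^2a|\big),\qquad h=0 .
\end{gathered}
\end{equation}
Here $\gamma=0$, and all the data are bounded and Lipschitz in all variables.

\begin{proposition}\label{counter}
For the problem \eqref{example}, $\inf_{u\in\U}J(u)=0$, while $J(\mu)>0$ for every $\mu\in\cR$.
\end{proposition}

\begin{proof}
Whatever the control, $y=\ell\cdot B$. For $0<\ep<T$ consider the strict control
\[
u(t)=\exp\Big(i\int_\ep^{t\vee\ep}\psi(y_r)\,\frac{dr}{r^2}\Big).
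\]
The function $z_t-t^2u(t)$ has derivative $i\psi(y_t)$ on $(0,\ep)$ and derivative $0$ on $(\ep,T)$. Hence $0\le J(u)\le T\ep$, which proves the first claim.

Suppose that $J(\mu)=0$ for some $\mu\in\cR$. We work under the law $\bP\in\cP$ of $\theta W$, and complete all $\sigma$-algebras with the $\bP$-null sets. Then $y$ is a standard Brownian motion, independent of $B-\theta\theta^*\ell\,y$. The completed filtration of $B$ is right-continuous, so $v_t:=z_t/t^2$ is $\F_t$-measurable for $0<t\le T$.

The cost vanishes almost surely, so $v_t\in U$ and $\mu_t=\delta_{v_t}$ for almost every $t$. Therefore $|v_t|=1$ on $(0,T]$ by continuity, and \eqref{example} gives $\dot v_t=i\psi(y_t)v_t/t^2$ almost everywhere. For $0<s<T/2$, it follows that
\[
v_T=v_s\cdot e^{i\Theta_s}\cdot\exp\Big(i\int_{2s}^T\psi(y_r)\,\frac{dr}{r^2}\Big),
\qquad\text{where }\ \Theta_s=\int_s^{2s}\psi(y_r)\,\frac{dr}{r^2}.
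\]
The first and last factors have modulus one and are measurable with respect to $\cG_s=\sigma(B_r:r\notin(s,2s))$.

Given $\cG_s$, the path of $y$ on $[s,2s]$ is a Brownian bridge. So $Y_s=\int_s^{2s}y_r\,r^{-2}dr$ is conditionally Gaussian. By scaling, its conditional variance is $\rho/s$ for an absolute constant $\rho>0$. Since $\Theta_s=Y_s$ when $\sup_{r\le2s}|y_r|\le1$, we get
\[
\E^\bP\big|\E^\bP[v_T\mid\cG_s]\big|
=\E^\bP\big|\E^\bP[e^{i\Theta_s}\mid\cG_s]\big|
\le e^{-\rho/(2s)}+2\,\bP\Big(\sup_{r\le2s}|y_r|>1\Big),
\]
which tends to $0$ as $s\downarrow0$.

On the other hand, $\cG_s$ contains $\sigma(B_r:r\ge2s)$, and these $\sigma$-algebras increase to $\sigma(B)$ as $s\downarrow0$. Hence $\E^\bP[v_T\mid\cG_s]\to v_T$ in $L^2(\bP)$. Thus $v_T=0$, contradicting $|v_T|=1$.
\end{proof}

\begin{remark}
The proof shows that $\E^\bP[\chi^\mu]$ has no minimizer in $\cR$ even for this one $\bP$. So the last assertion of \cite[Lemma 4.3]{RC18}, on which the proof of \eqref{min} there relies, also fails. The classical existence theorem \cite{EKNJ87} is not contradicted, because its optimal control need not be a function of the driving noise.
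\end{remark}

To recover existence we allow the same freedom, and describe a control by the set of its laws under all the models. Let $\Lambda$ be the set of measures on $[0,T]\times U\times S$ with time marginal $dt$. It is compact and metrizable for weak convergence. Put
\[
E=C([0,T],\R^d)\times C([0,T],\R^n)\times\Lambda ,
\]
with coordinates $(B,X,\lambda)$ and the filtration generated by their restrictions to $[0,t]$. For bounded continuous $\varphi$, let
\[
I_t(\varphi)=\int_{[0,t]\times U\times S}\varphi(s,X_s,a,c)\,\lambda(ds,da,dc).
\]
This is a bounded continuous function on $E$, since no $\lambda\in\Lambda$ charges $\{t\}\times U\times S$.

For $\mu\in\cR$ and $\bP\in\cP$, let $\bQ^{\mu,\bP}$ be the law of $\big(B,x^\mu,\mu_t(da)\delta_{c_t}(dc)\,dt\big)$ under $\bP$. By (H1) and the Burkholder--Davis--Gundy inequality, the increments of $(B,X)$ over $[s,t]$ have fourth moment at most $C|t-s|^2$ under all these laws. By Kolmogorov's tightness criterion, the weak closure $\cK$ of the set of these laws is compact. Fix a metric for its topology. The nonempty closed subsets of $\cK$ then form a compact space for the Hausdorff metric.

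\begin{definition}[{\bf Closure in law}]\label{closure}
For $\mu\in\cR$, let $\cQ^\mu$ be the closure of $\{\bQ^{\mu,\bP}:\bP\in\cP\}$ in $\cK$. Let $\overline\cR$ be the closure of $\{\cQ^\mu:\mu\in\cR\}$ in the Hausdorff metric. For $\cQ\in\overline\cR$ put
\[
J(\cQ)=\max_{\bQ\in\cQ}\E^\bQ\big[I_T(f)+h(X_T)\big],
\]
so that $J(\cQ^\mu)=J(\mu)$.
\end{definition}

Although $\overline\cR$ is defined as a closure, its elements are still controlled systems driven by a $G$-Brownian motion.

\begin{proposition}\label{weak}
Assume {\rm(H1)} and {\rm(H2)}. Then $\overline\cR$ is compact and $J$ is continuous on it. For each $\cQ\in\overline\cR$, the laws of $B$ under the members of $\cQ$ are exactly the restrictions to $[0,T]$ of the members of $\cP$. Under each $\bQ\in\cQ$, the process $B$ is a martingale for the filtration of $E$, and
\begin{equation}\label{weak-sde}
\langle B\rangle_t=I_t(c),\qquad X_t=x+\int_0^t\sigma(s,X_s)\,dB_s+I_t(\beta).
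\end{equation}
\end{proposition}

\begin{proof}
The set $\overline\cR$ is closed in a compact space. The expected cost and the law of $B$ are uniformly continuous functions of $\bQ\in\cK$. Hence $J(\cQ)$ and the set of laws of $B$ depend continuously on $\cQ$. As $\cP$ is compact, this set is the restriction of $\cP$ for every $\cQ^\mu$, and therefore for every $\cQ\in\overline\cR$.

Consider the column vector $Z=(B,\ X-x-I(\beta))$, and let $A(t,y)$ be the $(d+n)\times d$ matrix with the identity on top of $\sigma(t,y)$. Under each $\bQ^{\mu,\bP}$, the processes $Z$ and $ZZ^*-I(AcA^*)$ are martingales starting at $0$. Their values at each time are continuous functions on $E$, with second moments bounded uniformly in $(\mu,\bP)$. Testing increments against bounded continuous functions of the past shows that they remain martingales under every $\bQ\in\cK$. Thus $\langle Z\rangle=I(AcA^*)$, which gives the first identity in \eqref{weak-sde}. Since $(-\sigma,\mathrm{Id})A=0$, the martingale $\int(-\sigma,\mathrm{Id})\,dZ$ has zero bracket and vanishes. This is the second identity.
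\end{proof}

\begin{remark}
If $\gamma$ does not depend on the action, the state equation in \eqref{weak-sde} is exactly \eqref{sde}, with $\mu_t(da)\,dt$ the marginal of $\lambda$ on $[0,T]\times U$. In general, $\lambda$ also records how the action and the volatility oscillate together.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{main}]
(i) Since $\U\subset\cR$, we have $\inf_\U J\ge\inf_\cR J$. For $\mu\in\cR$, Proposition \ref{approx} gives $|J(u^\ep)-J(\mu)|\le\hE[|\chi^{u^\ep}-\chi^\mu|]\to0$, which proves the reverse inequality.

(ii) Apply Proposition \ref{counter}, adding $n-3$ state coordinates that stay at $0$.

(iii) By Proposition \ref{weak}, $J$ has a minimum on $\overline\cR$, equal to its infimum over the dense subset $\{\cQ^\mu:\mu\in\cR\}$. By (i), this infimum is $\inf_\U J$.
\end{proof}

\end{document}
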